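# Why Does Pooling Fail? The Necessity of Domain Labels for Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Some of the strongest domain generalization (DG) methods are ensembles that never use the domain an example came from. This suggests that domain labels are dispensable when all domains share an optimal predictor. We prove that they are not. We construct a hypothesis class with Rademacher complexity $O(1/\sqrt m)$ on $m$ points for which, under pure covariate shift, a domain-aware ensemble trained on $K$ independent domains is optimal on a new domain with probability $1-O(1/K)$. On the same class, every algorithm that pools its data fails with probability at least $0.99$ in the worst case, for every $K$, even with infinite data per domain. We then measure the price of pooling on $n$-bit inputs. For classes of capacity $d$, a single model fitted to all training domains can need $\Omega(dn)$ domains, a new pooled ensemble needs $O(d\log^3(dn))$, and domain labels reduce this to $O(d)$. For exchangeable domains, as in leave-one-domain-out evaluation, we show that the best possible overhead of pooling is $(\log n)^{\Theta(1)}$.

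## 1. Introduction

Domain generalization asks for a predictor that is learned from a few data distributions and remains optimal on unseen ones. Vuong et al. (2025) point out that the usual sufficient conditions for this goal are out of reach when training domains are limited. They ask what can be achieved in that regime, and why ensembles succeed where specialized algorithms do not. We group the existing approaches into three families.

*Single-model methods* return one hypothesis from a fixed class. They include empirical risk minimization (ERM), representation alignment (Ganin et al., 2016) and invariant prediction (Arjovsky et al., 2019). Under fair model selection, the specialized methods do not reliably beat ERM (Gulrajani & Lopez-Paz, 2021). Dwork et al. (2025) show that min-max ERM reaches excess error $\alpha$ on most new domains from roughly $d\log(1/\alpha)$ domains, where $d$ is the VC dimension. This bound diverges at exact optimality.

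*Pooled ensembles* combine models trained on the merged data. Seed ensembles and weight averaging (Cha et al., 2021) are of this kind. They perform well without domain labels.

*Domain-aware ensembles* train their members on different subsets of the domains. Recent analyses of bagging for adversarial robustness (Montasser, 2026; Hanneke & Shaeiri, 2026a) imply that $O(d)$ domains suffice for exact optimality on most new domains.

Could a well-designed pooled ensemble always match the third family? Domain labels are known to help when the optimal predictor varies across domains (Zhu et al., 2025), when a causal structure must be identified (Lin et al., 2022), and computationally (Garg et al., 2021). With a shared optimal predictor and no structure on the shift, we know of no statistical separation between domain-aware algorithms and all pooled ones. Our contributions are as follows.

**1. Domain labels are necessary.** We give a class for which a constant number of labeled domains suffices, while no number of pooled domains does (Theorem 3.2). This is our main result.

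**2. The price of pooling.** On $n$-bit inputs we prove quantitative lower bounds for all pooled algorithms (Theorem 3.3), and an exponentially larger one for single models (Proposition 4.1).

**3. A nearly optimal pooled ensemble.** We give a pooled algorithm that comes within a polylogarithmic factor of the domain-aware rate (Theorem 5.1).

**Table 1.** Probability of not being optimal on a new domain, for the worst class of capacity $d$ on $\{0,1\}^n$. Constants and the cap at $1$ are omitted.

| Algorithms | Lower bound | Upper bound |
|---|---|---|
| One model, optimal on the training domains | $dn/K$ (4.1) | |
| Pooled, i.i.d. domains | $d\log\log n/K$ (3.3) | $d\log^3(dn)/K$ (5.1) |
| Pooled, exchangeable domains | $d\log n/(K\log\log n)$ (3.3) | $d\log^3(dn)/K$ (5.1) |
| Domain-aware | $d/K$ (classical) | $d/K$ (3.1) |

## 2. Preliminaries

### 2.1 Generalization from Limited Domains

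Let $\mathcal X$ be a countable input space and $\mathcal F\subseteq[-1,1]^{\mathcal X}$ a class of score functions, each of which classifies by its sign. A domain $\mathbb P$ is a distribution on $\mathcal X\times\{\pm1\}$. A classifier is *optimal* for $\mathbb P$ if it minimizes the misclassification probability.

*Objective.* From training domains $\mathbb P^1,\dots,\mathbb P^K$, output a classifier that is optimal for an unseen domain $\mathbb P^{K+1}$. This is the criterion of Vuong et al. (2025), applied to a random test domain.

**Presumption.** As in that work, each training domain is observed with infinite data. Algorithms know $\mathcal F$, may be randomized, and may output any classifier. We require only measurability.

**Definition 2.1** (Pooled algorithm). An algorithm is *pooled* if its input is only $K$ and the mixture $\frac1K\sum_{i\le K}\mathbb P^i$.

### 2.2 Assumptions

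**Assumption 2.2** (Global optimal hypothesis). There is $f^*\in\mathcal F$ such that, in every domain and at every input $x$ in its support, one label $y$ is strictly more likely than the other, and $yf^*(x)\ge 1/2$.

The marginals on $\mathcal X$ are arbitrary. Let $S_i$ be the set of these pairs $(x,y)$ for $\mathbb P^i$. A classifier is optimal for $\mathbb P^i$ exactly when it is correct on all of $S_i$. The mixture determines the *pool* $\bigcup_{i\le K}S_i$.

**Assumption 2.3** (Capacity at most $d$). For a given $d\ge1$, all $m$ and all $x_1,\dots,x_m\in\mathcal X$, independent uniform signs $\sigma_i$ satisfy
$$\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^m\sigma_if(x_i)\le\sqrt{dm}.$$

This is the usual Rademacher condition. It covers VC classes, kernel machines and norm-bounded networks.

Let $\mathrm{Fail}^{\rm iid}_K(A)$ be the probability that algorithm $A$ is not optimal for $\mathbb P^{K+1}$, in the supremum over all $f^*$ and all i.i.d. laws of $\mathbb P^1,\dots,\mathbb P^{K+1}$ satisfying Assumption 2.2. Define $\mathrm{Fail}^{\rm ex}_K(A)\ge\mathrm{Fail}^{\rm iid}_K(A)$ in the same way with exchangeable laws. Holding out a uniformly random one of $K+1$ fixed domains, as DG benchmarks do, corresponds to an exchangeable law. Throughout, $c$ and $C$ denote positive absolute constants.

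## 3. Domain Labels: Sufficiency and Necessity

### 3.1 Generalization with Domain Labels

With domain labels, finite capacity is a sufficient condition for generalization.

**Proposition 3.1.** *For every class of capacity at most $d$, a domain-aware ensemble $A$ satisfies $\mathrm{Fail}^{\rm ex}_K(A)\le 64d/(K+1)$.* (Proof in Appendix A.1.)

The ensemble fits one model to each subset of the training domains and takes a majority vote. The argument is that of Hanneke & Shaeiri (2026a), with domains in place of perturbation sets; see also Montasser (2026). It serves as our benchmark.

### 3.2 Why Do Pooled Algorithms Fail?

Without domain labels, finite capacity is no longer sufficient.

**Theorem 3.2** (Domain labels are necessary). *There is a class of capacity at most $C$ such that*

1. *some domain-aware ensemble $A$ has $\mathrm{Fail}^{\rm iid}_K(A)\le C/K$ for all $K$;*
2. *every pooled algorithm $A$ has $\mathrm{Fail}^{\rm iid}_K(A)\ge0.99$ for all $K$.*

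**Theorem 3.3** (Price of pooling). *Let $C\le d\le2^{n/4}$. There is a class of capacity at most $d$ on $\{0,1\}^n$ such that, for all $K$ and every pooled algorithm $A$,*
$$\mathrm{Fail}^{\rm iid}_K(A)\ge c\min\Big\{1,\frac{d\log\log n}{K}\Big\},\qquad \mathrm{Fail}^{\rm ex}_K(A)\ge c\min\Big\{1,\frac{d\log n}{K\log\log n}\Big\}.$$

(Proofs in Appendices A.2–A.4.) The hard domains have finite support and noise-free labels, so they differ only by covariate shift.

The construction gives each hypothesis a set of examples containing $L$ disjoint blocks. If any one block is missing, the remaining examples are explained equally well by a rival hypothesis that contradicts the missing block. If rivals divided their common examples into the same blocks, Proposition 3.1 would force the capacity to grow with $L$. Our rivals divide them differently, and pooling erases this difference.

The main difficulty is to keep the capacity bounded. We nest $L$ graphs of large girth and let scores fade with distance. Fading accumulates from the outer graphs inward. As a result, on any set that it could shatter, the class behaves like a small union of families of monotone sequences.

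## 4. Understanding DG Methods via Pooling

### 4.1 Single-Model Methods

Vuong et al. (2025) identify optimality on all training domains as a necessary condition for generalization, and they recommend regularizers that preserve it. Every such method is subject to the following bound, with or without domain labels.

**Proposition 4.1.** *Let $C\le d\le 2^{n/4}$. There is a class of capacity at most $d$ on $\{0,1\}^n$ such that every algorithm that returns a member of the class optimal on all training domains has $\mathrm{Fail}^{\rm iid}_K\ge c\min\{1,dn/K\}$.* (Proof in Appendix A.5.)

This is a DG counterpart of the failure of proper robust learning (Montasser et al., 2019).

### 4.2 Ensemble Learning

Ensembles therefore have two separate advantages. Voting alone reduces the factor $n$ to $\log^3(dn)$, as the next section shows. Removing the dependence on $n$ requires domain labels. Theorem 3.2 applies to every combination of random seeds, weight averaging, augmentation and example-level bagging on the merged data. It also applies to methods that first infer pseudo-domains.

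### 4.3 Stable Compression

A stable compression scheme (Bousquet et al., 2020) is a learner whose output is fixed by a few examples and does not change when other examples are deleted. Such a scheme yields a pooled DG algorithm. Hanneke & Shaeiri (2026b) show that these schemes can need $\Omega(d^2)$ examples at VC dimension $d$. That bound is finite and concerns one type of learner, whereas Theorem 3.2 excludes all pooled learners.

## 5. A Nearly Optimal Pooled Ensemble

Let $\ell(f,(x,y))=\min\{1,\max\{0,1-2yf(x)\}\}$. This ramp loss is $0$ when $yf(x)\ge1/2$ and $1$ when $yf(x)\le0$. For a distribution or tuple $q$ of examples, $\ell(f,q)$ is the average loss. The *vote* of a distribution over hypotheses predicts $+1$ at $x$ exactly when more than half of its mass has $f(x)>0$. If the vote errs on an example, then at least half of the mass has loss $1$ there.

**Annealed ensemble.** Let $\mathcal X=\{0,1\}^n$. Let $J$ be the least positive integer with $2^J\ge8(n+1)m$, where $m=\lceil1024\,d(J+1)^2\rceil$. For each $m$-tuple of labeled points on which some member of $\mathcal F$ has zero loss, fix one such member. Let $\pi_0$ be uniform on the hypotheses so chosen. It does not depend on the data. Put $\lambda_j=2^{J-j}$. Given the pool $U$, do the following for $j=1,\dots,J$:

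1. Choose $b_j\in U^m$ minimizing $\mathbb E_{f\sim\pi_{j-1}}e^{-\lambda_j\ell(f,b)}$ over $b$, breaking ties by a fixed order.
2. Set $\pi_j(f)\propto\pi_{j-1}(f)\,e^{-\lambda_j\ell(f,b_j)}$.

Return the vote of $\pi_J$.

**Theorem 5.1.** *For every class of capacity at most $d$ on $\{0,1\}^n$, the annealed ensemble $A$ is optimal on all training domains, and*
$$\mathrm{Fail}^{\rm ex}_K(A)\le\frac{C\,d\log^3(2dn)}{K+1}.$$

(Proof in Appendix A.6.) Together with Theorem 3.3, this shows that for fixed $d\ge C$ the number of exchangeable domains needed by the best pooled algorithm is $(\log n)^{\Theta(1)}$.

The algorithm is exponential weighting on hardest batches, with a step size that halves each round. Its dependence on the number of hypotheses is doubly logarithmic. For Boolean classes, Moran et al. (2015) obtained such a dependence for ordinary compression, with a factor exponential in the VC dimension. Lin (2026) studies stable compression of classes of finite Littlestone dimension, and we claim no priority for the Boolean special case of Theorem 5.1.

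## 6. Conclusion

Even when one hypothesis is optimal for every domain, domain labels can decide whether generalization is possible. On finite input spaces, single models, pooled ensembles and domain-aware ensembles form a strict hierarchy.

These results concern exact optimality on a new domain. They do not contradict the good average error of pooled ERM. Our separating class is real-valued, and our algorithms are not computationally efficient. We have not closed the gaps between Theorems 3.3 and 5.1.

## A. Theoretical Development

We use the following standard facts.

**(F1)** If $\mathcal F$ has capacity at most $d$, then $\mathbb E\sup_f\sum_{i\le m}\sigma_i\ell(f,z_i)\le2\sqrt{dm}$ for all examples $z_i$. Moreover, every distribution $q$ has an $m$-tuple $b$ in its support with $\ell(f,q)\le\ell(f,b)+4\sqrt{d/m}$ for all $f\in\mathcal F$. These follow from contraction and symmetrization (Ledoux & Talagrand, 1991).

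**(F2)** A set $Z$ is *$\gamma$-shattered* if there are levels $t(x)$ such that, for each $E\subseteq Z$, some $f$ has $f\ge t+\gamma$ on $E$ and $f\le t-\gamma$ on $Z\setminus E$. Let $\mathrm{fat}(\gamma)$ be the largest size of such a set. For classes bounded by $1$, every $L_2$ covering number at scale $\gamma\in(0,1)$ is at most $(2/\gamma)^{C\,\mathrm{fat}(c\gamma)}$ (Mendelson & Vershynin, 2003). By Dudley's inequality, the capacity is at most $C\big(\int_0^1\sqrt{\mathrm{fat}(c\gamma)\log(2/\gamma)}\,d\gamma\big)^2$.

**(F3)** For $q,g\ge3$ there is a $q$-regular graph of girth at least $g$ with at most $4q^g$ nodes (Erdős & Sachs, 1963). Its bipartite double cover has at most $8q^g$ nodes and girth at least $g$. By König's theorem, the cover has a proper edge coloring with $q$ colors.

**(F4)** The *$r$-fold product* of $\mathcal F$ lives on $r$ disjoint copies of $\mathcal X$ and chooses a member of $\mathcal F$ on each copy. Its capacity is at most $rd$, since $\sum_{j\le r}\sqrt{dm_j}\le\sqrt{rd\sum_jm_j}$. Adding inputs on which all hypotheses agree does not increase the capacity.

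### A.1 Proof of Proposition 3.1

For a set $W$ of domains, let $f_W\in\mathcal F$ have zero loss on $\bigcup_{i\in W}S_i$, chosen as a function of that union. The algorithm returns the vote of $f_W$ for a uniformly random subset $W$ of the training domains.

Fix $K+1$ domains. Let $I$ be the set of $i$ such that training on the other domains gives an error on some $z_i\in S_i$. Draw $W\subseteq[K+1]$ uniformly, and put $\sigma_i=-1$ if $i\in W$ and $\sigma_i=1$ otherwise. For $i\in I$, the loss $\ell(f_W,z_i)$ is zero when $i\in W$, and its conditional mean is at least $1/2$ when $i\notin W$. By (F1),
$$\frac{|I|}4\le\mathbb E\sum_{i\in I}\sigma_i\ell(f_W,z_i)\le2\sqrt{d|I|}.$$
So $|I|\le64d$, and exchangeability gives the claim. ∎

### A.2 Construction of the Hard Class

Fix $L\ge2$ and put $R=2L$. For $D\ge0$ define the fading map
$$\tau_D(a)=\operatorname{sign}(a)\max\{|a|-D/R,\,0\},\qquad a\in[-1,1].$$
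Then $\tau_D\circ\tau_{D'}=\tau_{D+D'}$, and $\tau_D=0$ for $D\ge R$.

For $k=0,\dots,L$ we define an input set $X_k$, an index set $V_k$, and functions $f_v:X_k\to[-1,1]$ for $v\in V_k$. Start with $X_0=\emptyset$ and $V_0=\{1,2,3\}$.

Given level $k-1$, use (F3) to choose a graph $G_k$ of girth greater than $10R$ in which every node $g$ has exactly one edge of each color $u\in V_{k-1}$. Write $gu$ for the other end of that edge, so that $(gu)u=g$. Mark one end of every edge $+1$ and the other $-1$. Set
$$V_k=G_k\times V_{k-1},\qquad X_k=(G_k\times X_{k-1})\sqcup E(G_k).$$
View each edge as a segment of length one. The *site* of an input $(g',x)$ is the node $g'$. The site of an edge is its midpoint.

Let $v=(g,u)$, and consider an input whose site is at distance $D$ from $g$. If $D\ge R$, including $D=\infty$, then $f_v$ is zero there. Otherwise the shortest path from $g$ to the site is unique, and we define $f_v$ as follows.

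- For an edge $e$, put $f_v(e)=\tau_D(s)$, where $s\in\{\pm1\}$ is the mark of the end through which the path enters $e$.
- For $(g',x)$, put $f_v(g',x)=\tau_D(f_{u'}(x))$. Here $u'=u$ if $g'=g$, and otherwise $u'$ is the color of the last edge of the path.

Let $\mathcal F_L=\{f_v:v\in V_L\}$. By (F3), we can take $|V_k|\le8|V_{k-1}|^{10R+2}\le|V_{k-1}|^{24L}$. By induction, $|X_k|\le k|V_k|$. Hence
$$|X_L|\le L\cdot3^{(24L)^L}.\tag{1}$$

**Lemma A.1** (Rival hypotheses). *There are sets of labeled examples $U(v)$, for $v\in V_L$, and involutions $\iota_1,\dots,\iota_L$ of $V_L$ without fixed points, such that for every $v$:*

1. *$yf_v(x)\ge1/2$ for all $(x,y)\in U(v)$;*
2. *the blocks $B_t(v)=U(v)\setminus U(\iota_tv)$, for $t\in[L]$, are pairwise disjoint;*
3. *for each $t$, some input has opposite labels in $B_t(v)$ and $B_t(\iota_tv)$.*

*Proof.* We define these objects level by level, starting from empty sets. For a labeled set $S$ at level $k-1$, write $g\cdot S=\{((g,x),y):(x,y)\in S\}$. Let $M(g)$ consist of the edges at $g$, each labeled by the mark of its end at $g$. Put
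$$U(g,u)=g\cdot U(u)\ \cup\ M(g)\ \cup\bigcup_{w\in V_{k-1}}(gw)\cdot U(w),$$
$$\iota_k(g,u)=(gu,u),\qquad\iota_t(g,u)=(g,\iota_tu)\quad(t<k).$$

All sites occurring in $U(g,u)$ are within distance $1$ of $g$. So by induction the margin at level $k$ is at least $1-k/R\ge1/2$. This proves (1).

Only the first part of $U(g,u)$ depends on $u$. Hence $B_t(g,u)=g\cdot B_t(u)$ for $t<k$, and these blocks inherit (2) and (3). The set $U(gu,u)$ contains $g\cdot U(u)$ as its term with $w=u$. So $B_k(g,u)$ avoids $g\cdot U(u)$, and therefore avoids all earlier blocks. Finally, the edge between $g$ and $gu$ has opposite labels in $U(g,u)$ and $U(gu,u)$, which gives (3) for $t=k$. ∎

### A.3 Capacity of the Hard Class

A *template* on a finite set $Z$ consists of a function $a:Z\to[-1,1]$ and a linear order on $Z$. It *describes* $f$ if $f(x)=\tau_{h(x)}(a(x))$ on $Z$ for some nondecreasing $h:Z\to[0,\infty)$. Every template describes the zero function.

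**Lemma A.2.** *Let $Z\subseteq X_k$ have $N\ge1$ points, and suppose some $f_{v_0}$ vanishes nowhere on $Z$. Then at most $5N^2$ templates describe all $f_v$ with $v\in V_k$.*

*Proof.* We use induction on $k$. The case $k=0$ is vacuous.

Write $v_0=(g_0,u_0)$. Suppose $Z$ occupies $p$ sites, with $N_1,\dots,N_p$ points. All these sites are within distance $R$ of $g_0$. The points at any one node site form a subset of $X_{k-1}$ on which some $f_{u'}$ vanishes nowhere, so the induction hypothesis applies to them.

It suffices to consider $v=(g,u)$ with $f_v$ not identically zero on $Z$. Then $g$ is within distance $2R$ of $g_0$. By the girth bound, the ball of radius $2R$ around $g_0$ is a tree, and its paths are the unique shortest paths in $G_k$.

Let $T$ be the subtree spanned by the occupied sites. Let $w$ be the point of $T$ nearest to $g$, at distance $D$. The path from $g$ to every occupied site passes through $w$. So at each site other than $w$, the direction of arrival is determined by $w$. There, $f_v$ equals $\tau_D$ applied to values that depend only on $w$. We distinguish four cases.

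*(a) $w$ is an occupied node site with $N_i$ points.* On these points, $f_v=\tau_D\circ f_{u'}$ for some $u'$. Take one of the at most $5N_i^2$ templates describing $f_{u'}$ there, with nondecreasing function $h'$. Extend it by placing all other points of $Z$ first, with the values determined by $w$. Set $h=D$ on those points and $h=D+h'$ on the points at $w$. Then $h$ is nondecreasing, so the extended template describes $f_v$.

*(b) $w$ is an occupied midpoint.* Take $h=D$. Two templates suffice, one for each sign at $w$, and $2\le5N_i^2$.

*(c) $w$ is an unoccupied branch point of $T$.* One template with $h=D$ suffices. The leaves of $T$ are occupied, so there are at most $p$ branch points.

*(d) $w$ is none of these.* Cut $T$ at its occupied sites and branch points, which gives at most $2p$ segments. Then $w$ is interior to a segment with ends $w_1,w_2$. Every occupied site is reached through $w_1$ or $w_2$, and its direction of arrival is determined by the segment. So there is a function $a$, depending only on the segment, with $f_v=\tau_{\mathrm{dist}(g,w_j)}\circ a$ on the side of $w_j$. Two templates per segment suffice, one for each order of the two sides.

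If $p=1$, only (a) or (b) occurs and we are done. If $p\ge2$, the total is at most $5\sum_iN_i^2+5p\le5N^2$, because $N^2-\sum_iN_i^2\ge p(p-1)\ge p$. ∎

Let $\mathcal F_\infty$ be the union of the classes $\mathcal F_L$ for $L\ge2$, placed on disjoint input sets, with each function extended by zero.

**Lemma A.3.** *$\mathcal F_\infty$ satisfies $\mathrm{fat}(\gamma)\le C\gamma^{-1}\log(2/\gamma)$ for $\gamma\in(0,1]$. Hence $\mathcal F_\infty$ and every $\mathcal F_L$ have capacity at most an absolute constant $d_0$.*

*Proof.* Let $Z$ be $\gamma$-shattered, with $|Z|=N$. Choose the upper side at the points with $t(x)\ge0$ and the lower side elsewhere. The corresponding function vanishes nowhere on $Z$. So $Z$ lies in the input set of a single $\mathcal F_L$, and Lemma A.2 applies.

Describe each of the $2^N$ shattering functions by a template. Truncate $h$ at $R$, which does not change the function, and round $h/R$ down to a multiple of $\gamma$. There are at most $(N+1)^{1/\gamma}$ nondecreasing rounded sequences. Two functions with the same template and the same rounded sequence differ by at most $\gamma$ on $Z$. Two distinct shattering functions differ somewhere by at least $2\gamma$. Thus
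$$2^N\le5N^2(N+1)^{1/\gamma},$$
which gives the bound on $N$. The integral in (F2) then converges. ∎

### A.4 Proofs of Theorems 3.2 and 3.3

Take the $r$-fold product of $\mathcal F_L$. Add two *anchor* inputs, on which every hypothesis equals $+1$ and $-1$ respectively. The capacity is at most $rd_0$.

*Step 1: Domains from masks.* Draw the target index $\mathbf v=(v_1,\dots,v_r)$ uniformly from $V_L^r$. A *mask* is a subset of $[r]\times[L]$. Its domain contains the labeled anchors and, in each copy $j$, all of $U(v_j)$ except the blocks $B_t(v_j)$ with $(j,t)$ outside the mask. The masks of the $K+1$ domains will be drawn independently of $\mathbf v$.

Let $M$ be the number of possible labeled examples. For each non-anchor example $z$, draw $\xi_z$ independently and uniformly from $[\Lambda,2\Lambda]$, where $\Lambda$ is large. Every domain containing $z$ gives it mass $e^{-\xi_z}$, and the anchors share the remaining mass equally. Assumption 2.2 holds by Lemma A.1(1).

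*Step 2: The mixture reveals only the pool.* Suppose $z$ lies in $c_z\ge1$ training domains. Its pooled mass is $\exp(-\xi_z-\ln(K/c_z))$. Given $\mathbf v$ and the masks, the joint law of these masses is within total variation $\eta=M\ln K/\Lambda$ of the law obtained by setting every $c_z=K$. The latter law depends only on the pool.

So, at a cost of $\eta$ in the failure probability, we may assume that the algorithm sees only the pool. We can make $\eta$ arbitrarily small.

*Step 3: Ambiguous copies.* Given the masks, call copy $j$ *ambiguous* if exactly one pair $(j,t_j)$ is missing from all training masks, and this pair belongs to the test mask. Let $Q$ be the set of ambiguous copies.

By Lemma A.1(2), the pool in an ambiguous copy is
$$U(v_j)\setminus B_{t_j}(v_j)=U(v_j)\cap U(\iota_{t_j}v_j).$$
It is unchanged when $v_j$ is replaced by $\iota_{t_j}v_j$. These replacements partition $V_L^r$ into orbits of size $2^{|Q|}$, and the pool is constant on each orbit.

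By Lemma A.1(3), the test domains of two distinct members of an orbit give opposite labels to some input. So a classifier is optimal for at most one member of each orbit. The success probability, averaged over $\mathbf v$ and $\xi$, is therefore at most $\mathbb E\,2^{-|Q|}+\eta$. Some fixed $(\mathbf v,\xi)$ satisfies the same bound.

Once $(\mathbf v,\xi)$ is fixed, each domain is a function of its mask. Hence the domains are i.i.d., or exchangeable, whenever the masks are. Letting $\eta\to0$ gives, in the corresponding model,
$$\mathrm{Fail}_K(A)\ge1-\mathbb E\,2^{-|Q|}.\tag{2}$$

*Step 4: I.i.d. masks.* Put each pair in each mask independently with probability $\rho=1-L^{-1/K}$. A pair is then missing from all training masks with probability $1/L$. So the copies are independently ambiguous with probability $(1-1/L)^{L-1}\rho\ge\rho/e$. Since $\rho\ge\frac12\min\{1,\ln L/K\}$, inequality (2) gives
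$$\mathrm{Fail}^{\rm iid}_K(A)\ge1-\Big(1-\frac{\rho}{2e}\Big)^r\ge c\min\Big\{1,\frac{r\ln L}{K}\Big\}.\tag{3}$$

*Step 5: Exchangeable masks.* Choose $s=\min\{rL,K+1\}$ pairs. Put each in exactly one of $K+1$ masks, using a different mask for each. Put every other pair in all masks, and order the masks uniformly at random. With probability $s/(K+1)$ the test mask contains a chosen pair, and then $|Q|=1$. By (2),
$$\mathrm{Fail}^{\rm ex}_K(A)\ge\frac12\min\Big\{1,\frac{rL}{K+1}\Big\}.\tag{4}$$

*Proof of Theorem 3.2.* Use the $25$-fold product of $\mathcal F_\infty$, with anchors. Part 1 follows from Lemma A.3, (F4) and Proposition 3.1. This class contains the instances above for every $L$. For fixed $K$, let $L\to\infty$ in (3). Then $\rho\to1$, and $1-(1-\frac1{2e})^{25}>0.99$. ∎

*Proof of Theorem 3.3.* Take $r=\lfloor d/d_0\rfloor$, and take the largest $L$ for which the bound in (1) is at most $2^{n/2}$. Then $L=\Theta(\log n/\log\log n)$ and $r|X_L|+2\le2^n$. Embed the inputs in $\{0,1\}^n$ and extend all hypotheses by zero. Now apply (3) and (4). ∎

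### A.5 Proof of Proposition 4.1

On a set of $L+1=2^{\lfloor n/2\rfloor}$ points, consider the functions equal to $+1$ at one point and $-1$ elsewhere. Their capacity is at most $4$, because
$$\mathbb E\sup_f\sum_i\sigma_if(x_i)=2\,\mathbb E\max_x\sum_{i:x_i=x}\sigma_i\le2\sqrt m.$$
Take the $r$-fold product with $r=\lfloor d/4\rfloor$, and add anchors.

Draw the target's positive point uniformly in each copy. A domain is uniform on the anchors together with a random set, which contains each of the target's negative points independently with probability $\rho=1-L^{-1/K}$.

Given the training domains, the positive points are independent and uniform among the unseen points of their copies. A hypothesis that is optimal on the training domains must also place its positive points at unseen points. In a copy with at least two unseen points, it picks a wrong one with probability at least $1/2$. That point lies in the test domain with probability $\rho$. Given the training data and the output, these events are independent across copies.

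Each copy independently has at least two unseen points with probability $1-(1-1/L)^L\ge1/e$. So the success probability is at most $(1-\rho/(2e))^r$, on average and hence for some fixed target. The estimate in (3), with $\ln L=\Theta(n)$, completes the proof. ∎

### A.6 Proof of Theorem 5.1

Put $\varepsilon=4\sqrt{d/m}\le\frac1{8(J+1)}$. For a distribution $q$ on the pool $U$, define
$$\Phi(\pi,\lambda,q)=-\frac1\lambda\ln\mathbb E_{f\sim\pi}e^{-\lambda\ell(f,q)},\qquad p_j=\sup_q\Phi(\pi_j,\lambda_j,q).$$
By Jensen's inequality, $\Phi$ is nonincreasing in $\lambda$.

*Step 1: Initialization.* Given $q$, take $b\in U^m$ from (F1). Since $f^*$ has zero loss on $b$, the support of $\pi_0$ contains some $f$ with $\ell(f,b)=0$, and so $\ell(f,q)\le\varepsilon$. That support has at most $2^{(n+1)m}$ elements. Therefore
$$p_0\le\varepsilon+(n+1)m/2^J\le\varepsilon+1/8.$$

*Step 2: Each round costs at most $\varepsilon$.* The batch $b_j$ maximizes $\Phi(\pi_{j-1},\lambda_j,\cdot)$ over $U^m$. By (F1) and monotonicity in $\lambda$,
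$$\Phi(\pi_{j-1},\lambda_j,b_j)\ge\sup_q\Phi(\pi_{j-1},\lambda_j,q)-\varepsilon\ge p_{j-1}-\varepsilon.$$
Identify $b_j$ with its empirical distribution. Since $\lambda_{j-1}=2\lambda_j$, the definition of $\pi_j$ gives, for every $q$,
$$\Phi(\pi_{j-1},\lambda_j,b_j)+\Phi(\pi_j,\lambda_j,q)=2\,\Phi\Big(\pi_{j-1},\lambda_{j-1},\frac{b_j+q}2\Big)\le2p_{j-1}.$$
Subtracting gives $p_j\le p_{j-1}+\varepsilon$. Hence $p_J\le1/8+(J+1)\varepsilon\le1/4$.

*Step 3: The vote is correct on the pool.* Since $\lambda_J=1$, every $z\in U$ satisfies
$$\mathbb E_{f\sim\pi_J}e^{-\ell(f,z)}\ge e^{-1/4}>\tfrac12(1+e^{-1}).$$
So less than half of the mass of $\pi_J$ has loss $1$ at $z$, and the vote is correct there.

*Step 4: Holding out a domain.* Fix $K+1$ domains and run the algorithm on their union. The batches contain at most $Jm$ examples. For each of them, mark one domain that contains it.

Now delete an unmarked domain. Every batch remains available and no new batch appears. By induction on $j$, the algorithm selects the same batches. Its output is unchanged, so by Step 3 it is optimal for the deleted domain.

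Thus at most $Jm$ of the $K+1$ held-out runs fail. Finally, $J=O(\log(2dn))$, so $Jm=O(d\log^3(2dn))$. Exchangeability gives the theorem. ∎
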